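# Optimal Secure Estimation under Causative Attacks Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Sihag and Tajer pose secure estimation as a joint problem: identify the compromised sensors and estimate a parameter, minimizing the estimation degradation factor $q$ under a bound on the isolation error. Their optimal rule has a multiplier for each of the $T$ attack scenarios. This paper shows that the resulting complexity is unavoidable in the worst case.

For conditionally independent sensors specified by finite tables, deciding exactly whether an operating point is achievable is EXPTIME-complete. With $m$ sensors and a fixed attack budget $K\ge8$, no deterministic algorithm decides this, or evaluates the optimal rule at a single observation, in time $O(T/m^3)$. This bound needs no complexity assumption.

For priors with exponentially many atoms and a short description, approximation fails as well. For each $\gamma\in(0,1)$ we construct models in which the optimal rule has $q\le1$. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, every polynomial-size rule with the same isolation error has $q\ge2^{m^{1-\gamma}}$ on infinitely many of them.

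Both lower bounds are proved at the smallest feasible isolation error, for a scalar parameter and squared error. In the models used, optimal isolation and optimal estimation each take polynomial time. Finally, when decisions may be withheld and false alarms are unconstrained, we find the sharp constant factors by which a two-stage rule can fall short of the joint optimum.

## 1 Introduction

### 1.1 Motivation

A causative attack leaves a statistician with the wrong model for some of the sensors. The best estimate then depends on which sensors are affected, and this must be inferred from the same data. Sihag and Tajer [1] formalized the two tasks as one optimization problem and characterized its solution.

Their solution compares all attack scenarios, after tuning a Lagrange multiplier for each. Because the number of scenarios is exponential, they also propose a scalable procedure that isolates first and estimates afterwards. It performs worse in their experiments.

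This leaves open whether a better algorithm could be both scalable and optimal. Having many hypotheses does not settle the matter, since a most likely hypothesis can often be found without enumeration. We show that the coupling of isolation with estimation is an obstruction by itself.

### 1.2 Overview and Contributions

There are $m$ sensors, of which at most $K$ are compromised, so there are $T=\sum_{i=1}^K\binom mi$ attack scenarios. Let $\beta^*$ be the smallest feasible isolation error, and let $q^*$ be the smallest degradation factor among rules that attain it.

**Optimal rules.** For models given by finite tables, deciding whether $q^*\le1$ is EXPTIME-complete. For fixed $K\ge8$ it cannot be done in deterministic time $O(m^{K-3})$. Both lower bounds also apply to computing one decision of the optimal rule when $q^*=1$ is known (Theorem 1). Thus an exact method can save at most a factor $m^3$ over listing the scenarios.

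**Scalable rules.** When the prior may have exponentially many atoms, it is PSPACE-hard to distinguish $q^*\le1$ from $q^*\ge2^{m^{1-\gamma}}$. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, the same gap separates the optimal rule, infinitely often, from every polynomial-size rule that attains $\beta^*$ (Theorem 2). Such rules may be designed with unlimited offline computation.

**Relaxed isolation.** Suppose that decisions may be withheld and false alarms are unconstrained. For every $\lambda>1$, a two-stage rule comes within a factor $\lambda$ in estimation cost and a factor $2+1/(\lambda-1)$ in isolation error. The second factor is sharp (Theorem 3).

The hard models are worst-case constructions, with likelihood ties of positive probability. We make no hardness claim for linear Gaussian sensors, or for a constant tolerance in the isolation error.

### 1.3 Related Studies

The cost in [1], which is conditioned on a correct decision, comes from the binary theory in [2], [3]. A recent survey is [4]. The closest hardness results we know are NP-hardness of secure state reconstruction [5] and of decentralized detection [6]. In [5] the difficulty is finding the attacked sensors, and in [6] it is designing local quantizers. Here the data are centralized and a most likely attack is easy to find. We know of no earlier published unconditional superpolynomial time bound for joint detection and estimation.

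Time hierarchy theorems give unconditional bounds of the form $n^{\Omega(k)}$ for pebble games, consistency tests and Weisfeiler–Leman equivalence [7]–[9]. We follow that method, losing only an additive constant in the exponent. General succinct games and linear programs are also known to be hard [10], [11]. The program in [1] is much more restricted, since it only distributes observations among hypotheses.

We borrow three further ideas.

- Geometrically decreasing weights appear in the P-completeness proofs for maximum flow and for linear programs with two variables per inequality [12], [13].
- Simulating memory by a tree of read-once records and an online routing network is due to Heath, Kolesnikov and Ostrovsky [14] and Heath [15]. We prove the variant that we need.
- Theorem 2 uses the interactive proof for PSPACE [16]–[18], and the uniqueness of its honest messages, called unambiguity in [19].

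## 2 Data Model and Definitions

### 2.1 Attack Model

A scalar parameter $X$ has prior $\pi$. A *scenario* is a set $S\subseteq[m]$ with $|S|\le K$, chosen independently of $X$ with probability $\epsilon_S$. The nonempty scenarios are the *attacks*. Given $X=x$ and $S$, the data have law
$$f_S(y\mid x)=\prod_{l\in S}g_l^1(y_l\mid x)\prod_{l\notin S}g_l^0(y_l\mid x).$$
Except in Section 6, all attacks are equally likely. A model is *tabular* if $X$ and the reports take finitely many rational values, and the input lists the nonzero probabilities of $\pi,g_l^0,g_l^1$ as rationals.

### 2.2 Decision Cost Functions

Let $f_S(y)$ be the marginal law of the data under $S$, and let $c_S(y)$ be the posterior variance of $X$. A rule $\delta$ declares $S$ with probability $\delta_S(y)$. Under squared error, the optimal accompanying estimate is the posterior mean under $S$ [1, Theorem 2]. The costs of [1] are then
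$$J_S=\frac{\sum_y\delta_S(y)f_S(y)c_S(y)}{\sum_y\delta_S(y)f_S(y)},\qquad J=\max_SJ_S,\qquad q=\frac{J}{J_0^*}.$$
Scenarios with a zero denominator are omitted from the maximum. The attack-free cost $J_0^*=\sum_yf_\emptyset(y)c_\emptyset(y)$ is assumed positive.

The isolation error $\mathsf P_{\rm md}$ is the probability of not declaring the true scenario, given an attack. The false alarm rate $\mathsf P_{\rm fa}$ is the probability of declaring an attack when there is none. We write
$$\beta^*=\min_\delta\mathsf P_{\rm md}(\delta),\qquad q^*=\inf\{q(\delta):\mathsf P_{\rm md}(\delta)=\beta^*\}.$$

### 2.3 Model of Computation

Algorithms are deterministic random-access machines with the usual arithmetic and Boolean instructions. Their word length is logarithmic in the time bound. We use the time hierarchy theorem, obtained by diagonalization as in [20]: for each integer $r\ge2$, some language is decidable in time $O(\nu^r)$ but not in time $O(\nu^{r-1/2})$, where $\nu$ is the input length. The notation $\tilde O$ hides logarithmic factors.

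## 3 Secure Parameter Estimation as Load Balancing

Suppose that two attacks explain an observation equally well. Either decision gives the same isolation error, but the observation's posterior variance is charged to the attack that is declared. This resembles fractional scheduling on unrelated machines [21], with one machine per scenario. We show that a small sensor network can express an exponentially large scheduling problem.

**Definition 1 (Load system).** A load system $\mathcal L$ on $[m_0]$ is a list of *templates*.

- A template has a window $W\subseteq[m_0]$ and one or two *sides* $(A,a)$. Here $A\subseteq W$ is a pattern and $a>0$ is a rational size. Two sides of a template have different patterns of equal cardinality.
- For each $B\subseteq[m_0]\setminus W$, the template creates a *job* $y$. For each side, this job may be placed on the set $S=A\cup B$, where it has size $a(y,S)=a$.
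- One template has window $[m_0]$ and the single side $(\emptyset,1)$. All other patterns are nonempty.

A *schedule* places each job at random on one of its sets. The *load* $L(S)$ is the expected total size placed on $S$.

The $d$-th *power* of $\mathcal L$ uses $d$ disjoint copies of $[m_0]$. Its jobs are tuples $(y_1,\dots,y_d)$. Such a job may be placed on $(S_1,\dots,S_d)$ whenever each $y_i$ may be placed on $S_i$, and it then has size $\prod_i a(y_i,S_i)$.

**Definition 2 (The model $\mathcal M(\mathcal L,d,K)$).** There are $m=dm_0$ sensors and the attack budget is $K$. Number the sides of $\mathcal L$ by $1,\dots,R$, with sizes $a_1,\dots,a_R$, and put $H=3\lceil R\max_ja_j\rceil^d$.

With probability $1/2$, we set $X=0$, and each sensor reports whether it is compromised.

Otherwise, draw $\mathbf j$ uniformly from $[R]^d$. Given $\mathbf j$, independently draw a uniform sign $\xi$ and a symmetric $\zeta\in\{-1,0,1\}$ with $H^2\mathbb E\zeta^2=R^d\prod_ia_{j_i}$. Set
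$$X=(2H+3)\langle\mathbf j\rangle+H\zeta+\xi,$$
where $\langle\mathbf j\rangle\ge1$ is the lexicographic rank of $\mathbf j$. A sensor in copy $i$ reports the template that contains side $j_i$, together with:

- its attack status, if it lies outside the window;
- the symbol $*$, if it lies in the window and its status agrees with the pattern of side $j_i$;
- the pair $(\mathbf j,\zeta)$, if it lies in the window and its status disagrees.

A nonzero value of $X$ determines $(\mathbf j,\zeta,\xi)$. Hence each report is a function of $X$ and that sensor's own status, as Section 2.1 requires. For $d=1$ the model is tabular, with $O(Rm)$ entries.

**Lemma 1.** *The model $\mathcal M(\mathcal L,d,K)$ has the following properties.*

1. *$J_0^*=1$. Likelihoods, posterior means and variances, the value $\beta^*$, and a rule with $\mathsf P_{\rm md}=\beta^*$ and $\mathsf P_{\rm fa}=0$ are computable in time polynomial in $m$ and the size of $\mathcal L$.*
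2. *Each job of the $d$-th power whose sets are attacks corresponds to an observation. Every rule attaining $\beta^*$ restricts to a schedule of these jobs. Conversely, each such schedule extends to a rule attaining $\beta^*$ with $\mathsf P_{\rm fa}=0$ and $J_\emptyset=1$.*
3. *For every rule attaining $\beta^*$ and every attack $S$, the numbers $J_S-1$ and $L(S)-1$ have the same sign, and $J_S\ge L(S)/2$.*

*Proof.* See Appendix A.

**Remark 1.** Repeated samples add no information in these models. To obtain densities, as assumed in [1], code the reports as integers. Add independent uniform noise on $[0,1)$ to each report and to $X$, with the sensors ignoring the fractional part of $X$. Every posterior variance rises by $1/12$, which only multiplies $q-1$ by $12/13$.

## 4 Optimal Decision Rules: An Unconditional Lower Bound

The *achievability problem* takes a tabular model and rationals $q_0,\alpha,\beta$. It asks whether some rule has $q\le q_0$, $\mathsf P_{\rm fa}\le\alpha$ and $\mathsf P_{\rm md}\le\beta$. This is the feasibility question inside the bisection of [1, Algorithm 1].

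**Theorem 1.**

1. *The achievability problem is EXPTIME-complete. It remains so for $q_0=1$, $\beta=\beta^*$ and any fixed rational $\alpha\in[0,1]$.*
2. *For each fixed $K\ge8$, no deterministic algorithm solves this restricted problem in time $O(m^{K-3})=O(T/m^3)$, even on inputs of length at most $m^4$.*
3. *Both lower bounds hold for the following task. The input is a tabular model with $q^*=1$, and an observation at which all rules attaining $(q^*,\beta^*)$ make the same nonrandom decision. The output is that decision.*

*The lower bounds hold on models of the form $\mathcal M(\mathcal L,1,K)$.*

*Proof.* See Appendix B.

In particular, no deterministic algorithm runs in time $T^{1-\gamma}$ times a polynomial in the input length, for any $\gamma\in(0,1)$. Taking $K$ large would contradict part 2.

In the proof, the scenarios whose cost constraints must be tight trace out a computation. The optimal decision at one observation depends on where that computation ends.

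## 5 Scalable Decision Rules: An Exponential Gap

Theorem 1 concerns exact optimality. The next result allows an exponentially large loss in estimation cost. Its models are specified by $(\mathcal L,d,K)$, with $d$ written in unary.

**Theorem 2.** *Fix $\gamma\in(0,1)$.*

1. *For the models $\mathcal M(\mathcal L,d,K)$, it is PSPACE-hard to distinguish $q^*\le1$ from $q^*\ge2^{m^{1-\gamma}}$.*
2. *There is a polynomial-time constructible sequence of these models, all with $q^*\le1$, that has the following property. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, every sequence of rules that attains $\beta^*$ and is computed by randomized Boolean circuits of size polynomial in $m$ has $q\ge2^{m^{1-\gamma}}$ infinitely often.*

*Proof.* See Appendix D.

By Lemma 1, efficient rules attaining $\beta^*$ do exist, and they can be combined with exact Bayes estimates. The whole loss comes from choosing among equally likely attacks.

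## 6 Case Study: Two-Stage Rules with a Relaxed Isolation Constraint

In this section the priors and data models are arbitrary, and need not have product form. False alarms are unconstrained.

A *two-stage rule* first selects an attack $\hat S(y)$ that maximizes $\epsilon_Sf_S(y)$. It then applies a reliability test of the kind used in [1], [2]. It announces $\hat S$ if $c_{\hat S}(y)$ is below a threshold assigned to $\hat S$, with randomization allowed at equality. Otherwise it withholds the decision, which counts as an isolation error.

**Theorem 3.** *Suppose that some rule has $J\le u$ and $\mathsf P_{\rm md}\le\beta$. For every $\lambda>1$ and every way of breaking ties in $\hat S$, some two-stage rule has*
$$J\le\lambda u,\qquad \mathsf P_{\rm md}\le\Big(2+\frac1{\lambda-1}\Big)\beta .$$
*For no $\lambda>1$ can the factor multiplying $\beta$ be reduced.*

*Proof.* See Appendix E.

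Each threshold can be set separately, as high as $J_S\le\lambda u$ permits. For example, doubling $q$ and tripling $\beta$ removes the coupling among scenarios. This is a statistical guarantee, and it does not assert that the thresholds are easy to compute.

## 7 Conclusion

The exact solution in [1] cannot be made scalable in general, even when isolation and estimation are separately easy. At the smallest feasible isolation error, exact deterministic methods need nearly one step per scenario. For succinct priors, polynomial-size rules with that error can lose an exponential factor in estimation cost, unless PSPACE has polynomial-size circuits. Whether similar bounds hold for additive-noise sensor models remains open.

## Appendix A: Proof of Lemma 1

There are three kinds of observations.

- **The case $X=0$.** The observation reveals $S$. It has likelihood $1/2$ and posterior variance $0$.
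- **Some sensor reports $(\mathbf j,\zeta)$.** The patterns and the disagreeing sensors are then known, so $S$ is determined. Only $\xi$ is unknown, and the posterior variance is $1$.
- **All window sensors report $*$.** The observation lists one template per copy and the statuses outside the windows. This is exactly a job $y$ of the $d$-th power. It is possible precisely under the sets of that job. Under each such set $S$, the sides $\mathbf j$ are determined, so
$$f_S(y)=\frac1{2R^d},\qquad c_S(y)=1+R^da(y,S).$$

All sets of a job have the same cardinality. Hence no observation is possible under both $\emptyset$ and an attack. Moreover, all scenarios compatible with an observation give it the same likelihood.

A rule therefore attains $\beta^*$ exactly when it declares a compatible scenario at every observation possible under an attack. Declaring $\emptyset$ at the remaining observations gives $\mathsf P_{\rm fa}=0$.

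For a rule attaining $\beta^*$ and an attack $S$, summing over the three kinds gives
$$\sum_y\delta_S(y)f_S(y)\big(c_S(y)-1\big)=\frac{L(S)-1}{2}.$$
The denominator of $J_S$ lies in $[1/2,1]$, and its numerator is at least $L(S)/2$. This proves part 3. The same calculation for $\emptyset$, whose load is $1$, gives $J_0^*=1$ and completes part 2.

The description above gives likelihoods, posterior moments and a compatible scenario in polynomial time. Finally,
$$\beta^*=\frac1{2R^dT}\sum_y\big(n(y)-1\big),$$
where $n(y)$ is the number of sets of job $y$, and the sum covers jobs whose sets have cardinality at most $K$. This sum is the total of the coefficients of degree at most $K$ in
$$\Big(\sum_{\text{templates}}n\,z^{|A|}(1+z)^{m_0-|W|}\Big)^d-\Big(\sum_{\text{templates}}z^{|A|}(1+z)^{m_0-|W|}\Big)^d,$$
where $n$ is the template's number of sides. It is computable in polynomial time. ∎

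## Appendix B: Proof of Theorem 1

The condition $q\le q_0$ is equivalent to the inequalities $\sum_y\delta_S(y)f_S(y)(c_S(y)-q_0J_0^*)\le0$ for all $S$. Achievability is therefore a linear program of exponential size, and lies in EXPTIME. We turn to the lower bounds.

### B.1 Walkers

A *walker* has a finite set of labels and a position $z\in\mathbb Z_{2^k}$. A *configuration* is a pair of a label and a position. A *shift* is the identity, $z\mapsto z\pm1$, or the flip of one specified bit.

Every label $\tau$, except the final labels $\mathsf{acc}$ and $\mathsf{rej}$, carries one of two instructions.

- **Move.** Apply a specified shift and go to a specified label other than $\tau$.
- **Test** $(\sigma_1,\dots,\sigma_r;\tau_1,\dots,\tau_r)$. Keep the position $z$, and go to $\tau_j$ if $(\sigma_j,z)$ has been visited. The labels $\tau,\sigma_j,\tau_j$ are all distinct. Each *branch label* $\tau_j$ is the target of no other instruction.

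The start label is the target of no instruction. The final labels are neither tested nor branch labels.

Put $z_f=2^{k-1}$. A run $g_0,\dots,g_N$ is *proper* if:

- it starts at $(\mathsf{start},0)$ and ends at $(\mathsf{acc},z_f)$ or $(\mathsf{rej},z_f)$;
- it repeats no configuration;
- at each executed test, exactly one $(\sigma_j,z)$ occurs in the entire run, and it occurs before the test.

**Lemma 2.** *Fix a random-access machine. There is a constant $C$ with the following property. Suppose that the machine halts within $t\ge\nu$ steps on an input of length $\nu\ge2$, and that $2^k\ge Ct\log t$. Then a walker with $\nu\,\mathrm{poly}(k)$ labels can be constructed in time $\nu\,\mathrm{poly}(k)$, whose run is proper and accepts exactly when the machine accepts.*

*Proof.* See Appendix C.

Form a directed graph on all configurations. A move gives an arc to its successor. A test gives two arcs into each $(\tau_j,z)$, one from $(\tau,z)$ and one from $(\sigma_j,z)$. Set $\theta=2$ at branch labels and $\theta=1$ elsewhere. For a proper run, we have:

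> **(P)** Each $g_i$ with $i\ge1$ has exactly $\theta$ incoming arcs from the run. All come from earlier configurations, and one comes from $g_{i-1}$. Every configuration off the run has at most $\theta-1$ incoming arcs from the run.

Indeed, a move arc leaving a visited configuration is always followed, and no configuration is entered twice. Both predecessors of $(\tau_j,z)$ are visited exactly when the test is executed at $z$ and selects branch $j$.

### B.2 The load system

Let $k=(K-1)s$, and write positions with $K-1$ digits in base $2^s$. Use one group of sensors for the label and one group for each digit, with a sensor for each possible value. A configuration is encoded by the set of $K$ sensors that spells it. Call all other sets *invalid*.

Each family of arcs is described by $O(K2^s)$ templates, whose windows consist of the label group and the digit groups that change. A bit flip needs one template per value of the affected digit. An increment or decrement needs one per carry length and value of the last affected digit.

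In this way each arc corresponds to exactly one job. The templates preserve the number of chosen sensors in each group, so no job joins a configuration to an invalid set.

Let $F$ be the number of these templates, and put
$$\Lambda=2F+4,\qquad Q=\tfrac32\Lambda+\tfrac12 .$$
We describe sizes relative to a capacity of $Q$. At the end we divide them by $Q$ and add the template for $\emptyset$.

Each arc job has size $1$ on its tail and size $\Lambda$ on its head. Add one-sided templates that place:

- size $\Lambda$ on every set whose label group spells a label with $\theta=1$;
- a further $\Lambda/2$ on $g_0$;
- a further $1/2$ on each of $(\mathsf{acc},z_f)$ and $(\mathsf{rej},z_f)$.

The remaining capacity of a configuration $g$ is
$$\kappa(g)=\begin{cases}\frac12,&g=g_0,\\[2pt] (\theta-\frac12)\Lambda,&g\in\{(\mathsf{acc},z_f),(\mathsf{rej},z_f)\},\\[2pt] (\theta-\frac12)\Lambda+\frac12,&\text{otherwise.}\end{cases}$$

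**A feasible schedule.** Split each arc $g_{i-1}\to g_i$ equally between its ends. Put every other arc whose tail is on the run on its head. Put all remaining arc jobs, including those between invalid sets, on their tails.

By (P), each $g_i$ with $i\ge1$ receives $(\theta-\frac12)\Lambda$ from incoming arcs. Each $g_i$ with $i<N$ receives $\frac12$ from outgoing arcs. So the configurations on the run are exactly full.

A configuration off the run receives at most
$$(\theta-1)\Lambda+F=(\theta-\tfrac12)\Lambda-2,$$
which leaves spare capacity at least $2$. An invalid set receives at most $F$ from arc jobs and $\Lambda$ from one-sided jobs, which is below $Q$.

**Every feasible schedule fills the run.** Give $g_i$ the weight $\Lambda^{-i}$. An arc from $g_h$ to $g_i$ has $h<i$. However it is split, it contributes at least
$$\min\{\Lambda^{-h},\ \Lambda\cdot\Lambda^{-i}\}=\Lambda^{1-i}$$
to the weighted load. By (P), the total weighted load from arc jobs is at least $\sum_{i=1}^N\theta(g_i)\Lambda^{1-i}$. The total weighted capacity is
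$$\sum_{i=0}^N\Lambda^{-i}\kappa(g_i)=\sum_{i=1}^N\big(\theta(g_i)-\tfrac12\big)\Lambda^{1-i}+\frac12\sum_{i=0}^{N-1}\Lambda^{-i}=\sum_{i=1}^N\theta(g_i)\Lambda^{1-i}.$$
The totals agree and all weights are positive. Hence every feasible schedule leaves no spare capacity anywhere on the run.

### B.3 The reductions

For achievability, add a one-sided job of size $1$ on $(\mathsf{rej},z_f)$. A feasible schedule exists exactly when this configuration is off the run. By Lemma 1, $\mathcal M(\mathcal L,1,K)$ has a rule with $q\le1$ and $\mathsf P_{\rm md}=\beta^*$ exactly when the machine accepts. When such a rule exists, it can be chosen with $\mathsf P_{\rm fa}=0$.

For part 3, add instead a job $y^\star$ of size $1$ on either $(\mathsf{acc},z_f)$ or $(\mathsf{rej},z_f)$. A feasible schedule always exists, and each one fills the run, so $q^*=1$. Every optimal rule must give $y^\star$ entirely to the final configuration that is not visited. Its decision at $y^\star$ thus reveals the machine's answer.

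For EXPTIME-hardness, take $s=1$ and let $k$ be a sufficiently large polynomial in $\nu$.

For fixed $K\ge8$, take a language decidable in time $O(\nu^{K-2})$ but not in time $O(\nu^{K-5/2})$. Choose $s$ with $\nu\le2^s<2\nu$. Then $2^k\ge\nu^{K-1}$, so Lemma 2 applies for large $\nu$. We get $\nu\le m=\tilde O(\nu)$ and $R=\tilde O(\nu^2)$.

The tables and $\beta^*$ are constructed in time $\tilde O(\nu^3)$, and have length at most $m^4$ for large $\nu$. An $O(m^{K-3})$ algorithm for either task would decide the language in time $\tilde O(\nu^{K-3})$, a contradiction. ∎

## Appendix C: Proof of Lemma 2

Steps 1 and 2 adapt the ideas of [14], [15].

**Step 1: Records that are read once.** Store memory at the leaves of a binary tree indexed by addresses. Perform each access by moving a head from the root to a leaf and back. The machine then takes $O(t\log t)$ steps, each crossing one edge. After it halts, let the head oscillate until time $2^{k-1}$. Write $v_\tau$ for the head's vertex at time $\tau$.

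The record $\mathsf r_\tau$ contains:

- the time $\tau$ and the processor state, including the addresses of $v_\tau$ and $v_{\tau+1}$;
- the contents left at $v_\tau$;
- the time of the last visit to each neighbor of $v_\tau$, if there was one.

It has $O(k)$ bits.

Suppose that $v_{\tau+1}$ was last visited at time $e_\tau$. During times $e_\tau+1,\dots,\tau$, the head stayed on the side of $v_{\tau+1}$ that contains $v_\tau$. So the contents of $v_{\tau+1}$, and the last-visit times of its other neighbors, are those in $\mathsf r_{e_\tau}$. Hence $\mathsf r_\tau$ and $\mathsf r_{e_\tau}$ determine $\mathsf r_{\tau+1}$.

If $v_{\tau+1}$ is new, so are its other neighbors, and $\mathsf r_\tau$ and the input determine $\mathsf r_{\tau+1}$. In this case set $e_\tau=2^{k-1}+\tau$.

With the input hard-wired, the update has a Boolean circuit of size $\nu\,\mathrm{poly}(k)$. The numbers $e_\tau$, for $0\le\tau<2^{k-1}$, are distinct, because in the first case $\tau+1$ is the first return to $v_{e_\tau}$ after time $e_\tau$.

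**Step 2: Fetching a record.** A *courier* has a set of stations and a position in $\mathbb Z_{2^k}$, and carries a word. At a station it deposits a copy of the word. It may then read a word deposited earlier at a specified station and a specified shift of its position. Finally, a Boolean circuit computes its new word and selects an exit. An exit specifies a shift and the next station, or a final answer.

We construct a courier that never visits a station twice at the same position. At a station called *home*, at position $\tau$, it deposits $\mathsf r_\tau$. It makes a trip to position $e_\tau$, reads the home deposit there if $e_\tau<2^{k-1}$, and returns. It then computes $\mathsf r_{\tau+1}$ and goes home at position $\tau+1$. At position $2^{k-1}$, the home station gives the answer.

Consider a trip with destination $e$. Let $\rho_i$ be the number of earlier trips whose destinations share the first $i$ bits of $e$. Destinations are distinct, so $\rho_i<2^{k-i}$. Let $z_i$ consist of those $i$ bits followed by $\rho_i$, written with $k-i$ bits. Then $z_0=\tau$ and $z_k=e$. For each $i$, different trips have different $z_i$.

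Stage $i$ takes the courier from $z_i$ to $z_{i+1}$, using stations reserved for that stage. At $z_i$ it deposits two counts: how many trips so far, including this one, have continued its $i$-bit prefix with $0$ and with $1$. It obtains the previous counts from the deposit at $z_i-1$, or uses zeros if $\rho_i=0$. These counts determine $z_{i+1}$.

Let $c$ be bit $i+1$ of $e$. The courier overwrites the last $k-i$ bits of its position with those of $z_{i+1}$, starting from the least significant. After treating $j$ bits, it is at station $(i,j,c)$.

Suppose that two trips reach this station at the same position. Their destinations share the first $i+1$ bits. If $j=k-i$, they share $z_{i+1}$, so they are the same trip. Otherwise their ranks $\rho_i,\rho_i'$ agree above the last $j$ bits. Trips with the longer prefix form a subsequence of those with the shorter one, so
$$|\rho_{i+1}-\rho'_{i+1}|\le|\rho_i-\rho'_i|<2^j.$$
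Also $\rho_{i+1}\equiv\rho'_{i+1}\pmod{2^j}$. These ranks are therefore equal, and again the trips coincide.

The courier keeps $z_0,\dots,z_k$ in its word. It returns along the reverse path, through a second copy of the routing stations. Its word length, number of stations and number of exits are $\mathrm{poly}(k)$. Its circuits have total size $\nu\,\mathrm{poly}(k)$.

**Step 3: Replacing words by bits.** Replace each station by a loop-free block of walker instructions, with one entry label for each exit that leads to it. Give a pair of labels to each incoming bit, each bit read from a deposit, and each gate.

When the block is executed for position $z$, it passes at $z$ through exactly one label of each pair, according to the bit's value. A later test of that pair reads the bit. The block computes its bits as follows.

- To obtain an incoming bit, it tests the entry labels and undoes the shift of the exit that was used. It tests the appropriate output gate of the previous block, shifts back, and passes through the label for the value found.
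- To obtain a deposited bit, it shifts, tests the corresponding incoming bit of the specified block, and shifts back.
- To evaluate a gate, it tests the gate's inputs.

It selects its exit by testing the gates that encode the exit. An initial block produces $\mathsf r_0$. Every test receives fresh branch labels.

Each label is used at one fixed shift of its block's position, and shifts are bijections. Each block is executed at most once per position. Thus no configuration repeats, and each executed test has exactly one visited alternative, which was visited earlier. The run is proper, and the construction has the stated size. ∎

## Appendix D: Proof of Theorem 2

### D.1 Claims and proposals

Fix a PSPACE-complete language $\mathcal A$. For each length $\nu$, the standard reduction [22] constructs in polynomial time a quantified Boolean formula with free variables $w\in\{0,1\}^\nu$ that is true exactly when $w\in\mathcal A$.

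We may take it in prenex form, with a conjunctive matrix whose clauses have at most three distinct variables. We may also assume that each variable occurs in at most three clauses. To achieve this, replace its occurrences by innermost existential copies, joined to the original by a cycle of implications.

Following [18], define polynomials $P_0=1,P_1,\dots,P_N$ in all the variables. First multiply by the multilinear polynomial of each clause in turn. Then eliminate the quantifiers from the inside out, linearizing every variable before each elimination.

Let $h$ denote the restriction of $P_{j-1}$ to the line through $x$ in a coordinate direction $i_j$. Each step has the form $P_j(x)=\Phi_j(x,h)$, where $\Phi_j$ is one of
$$\mathrm{clause}(x)\,h(x_{i_j}),\qquad(1-x_{i_j})h(0)+x_{i_j}h(1),\qquad h(0)h(1),\qquad1-(1-h(0))(1-h(1)).$$
So $\Phi_j$ uses at most three coordinates of $x$. Every $P_j$ has degree at most $3$ in each variable, and $N$ is polynomial in $\nu$. For Boolean $w$, the value $P_N(w,0)$ is the indicator of $w\in\mathcal A$.

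Work modulo a prime $b$ between $3(N+1)$ and $6(N+1)$. Put $\omega=b/(b-3)$, so that $\omega^N<3$. Define a forest as follows.

- A *claim* $(j,x,v)$ is true if $P_j(x)=v$. The roots are the claims $(N,(w,0),v)$ with Boolean $w$ and $v$.
- For $j\ge1$, the children of a claim are the *proposals* $(j,x,h)$ with $\deg h\le3$ and $\Phi_j(x,h)=v$. A proposal is true if $h$ is the actual restriction of $P_{j-1}$.
- The children of a proposal are the $b$ claims $(j-1,x[i_j\leftarrow\rho],h(\rho))$, for $\rho\in\mathbb F_b$.

Nodes reached by different paths are kept distinct. A true nonleaf claim has exactly one true child, and a false claim has none. All children of a true proposal are true. A false proposal has at most three true children, since distinct polynomials of degree at most $3$ agree in at most three points.

### D.2 The load system

Create the following jobs.

| Job | Size on parent | Size on child |
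|---|---|---|
| Edge from a claim to a proposal | $1$ | $1/\omega$ |
| Edge from a proposal to a claim | $1/b$ | $1$ |

Each true leaf, that is, each claim with $j=0$ and $v=1$, also receives a one-sided job of size $1$.

The *canonical schedule* puts an edge job on the parent if the child is true, and on the child otherwise. True nodes have load exactly $1$. False claims have load at most $1$, and false roots have load $0$. False proposals have load at most $1/\omega+3/b=1$.

To describe these jobs by templates, encode a node by a list of digits. They give its depth, the bits of $w$, the root value, and the successive choices $h$ and $\rho$, with blanks beyond its depth. Use one group of sensors per digit and one sensor per value.

An edge changes the depth and fills one blank. Its existence depends on at most five other digits: two determine $v$, and three give the relevant coordinates of $x$. Their places depend only on the depth. The leaf jobs depend only on the depth and $v$. Hence polynomially many templates suffice, on a polynomial number $m_0$ of sensors. We include the template for $\emptyset$.

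The templates also act on sets that do not encode nodes. Apart from $\emptyset$, a set without a unique depth receives no job. In any other set, read each missing, ambiguous or blank digit needed at that depth as zero. The set then denotes a claim or a proposal, and has a truth value. It has at most one job toward a parent, and its jobs toward children represent distinct children of that claim or proposal. So the canonical schedule obeys the same upper bounds on all sets.

For an input $w$, the *honest tree* starts at the true root and follows true children. Give its root weight $\ell=1$. Multiply the weight by $\omega$ on passing from a claim to a proposal, and by $1/b$ on passing from a proposal to a claim. The total weight is
$$\Sigma=1+2\sum_{i=1}^N\omega^i\le6N+1.$$

For any nonnegative weights on nodes, define $\mu(y)=\min_S\ell(S)a(y,S)$, where the minimum is over the sets of job $y$. Unspecified weights are zero.

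Each edge of the honest tree has equal weighted size at its two ends. The canonical schedule fills the honest nodes exactly, using only these edges and the honest leaf jobs. Therefore the values $\mu(y)$ of these jobs sum to $\Sigma$.

Choose $d$, polynomial in $\nu$, so that $m=dm_0$ satisfies
$$d\ge4(2\Sigma+1)(m^{1-\gamma}+1).\tag{1}$$
It suffices that $d^\gamma\ge8(2\Sigma+1)m_0$. Let $K$ be $d$ times the number of groups.

Average the loads of the $d$-th power with weights $\prod_i\ell(S_i)$. By Lemma 1, every rule attaining $\beta^*$ satisfies
$$2q\Big(\sum_S\ell(S)\Big)^d\ \ge\sum_{y_1,\dots,y_d}\mathbb E\prod_{i=1}^d\ell(S_i)\,a(y_i,S_i).\tag{2}$$
Here each $y_i$ ranges over jobs on nodes of the forest, and $(S_1,\dots,S_d)$ is the rule's decision at $(y_1,\dots,y_d)$. Inequality (2) also holds with the root jobs added below.

### D.3 Hardness of approximating the optimum

Given $w$, add a one-sided job of size $1$ on the root that claims $w\in\mathcal A$.

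If $w\notin\mathcal A$, that root is false and has room for the job. Using the canonical schedule in each copy gives all loads at most $1$, so $q^*\le1$.

If $w\in\mathcal A$, use the weights of its honest tree. The new job raises the sum of the $\mu(y)$ to $\Sigma+1$. By (2) and (1),
$$q^*\ge\tfrac12(1+1/\Sigma)^d\ge2^{d/\Sigma-1}\ge2^{m^{1-\gamma}}.$$
Since PSPACE is closed under complement, this proves part 1.

### D.4 The lower bound for circuits

Instead, add for every $w$ a *root job* $y_w$, of size $1$ on either of its two roots. One template, on the depth and root-value groups, creates all these jobs. The model now depends only on $\nu$. Putting each job of this template on its false root extends the canonical schedule, so $q^*\le1$.

Suppose that polynomial-size circuits attain $\beta^*$ with $q<2^{m^{1-\gamma}}$ for all large $\nu$. Let $D$ be any distribution on $\{0,1\}^\nu$. Multiply the weights of the honest tree of each $w$ by $D(w)$, and give its false root weight $D(w)/2$. Then
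$$\mu(y_w)=D(w)/2,\qquad\sum_S\ell(S)=\sum_y\mu(y)=\Sigma+\tfrac12 .$$

Draw $y_1,\dots,y_d$ independently with probabilities proportional to $\mu$, and run the rule. Let $M$ count the copies in which $y_i$ is a root job and the rule selects the true root. In each such copy, $\ell(S_i)a(y_i,S_i)=2\mu(y_i)$. By (2) and Jensen's inequality,
$$2q\ge\mathbb E\,2^M\ge2^{\mathbb EM}.$$
With (1), this gives $\mathbb EM\le d/(4(2\Sigma+1))$.

Each $y_i$ is a root job with probability $1/(2\Sigma+1)$. Conditionally on that event, it is $y_w$ with $w\sim D$. So in some copy $i$, the rule selects the true root with conditional probability at most $1/4$.

Fix the other copies and the random bits so that this bound still holds. We obtain a deterministic circuit that takes $w$, supplies $y_w$ in copy $i$, and outputs the value claimed by the root that was not selected. It decides $\mathcal A$ with error at most $1/4$ under $D$. Its polynomial size bound does not depend on $D$.

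By the minimax theorem, some distribution over circuits of this size has error at most $1/4$ on every input. By Hoeffding's inequality and a union bound, the majority of $O(\nu)$ independent draws is correct on all $2^\nu$ inputs with positive probability. Hence $\mathcal A\in\mathrm{P/poly}$, which proves part 2. ∎

## Appendix E: Proof of Theorem 3

For each attack, put $\phi_S=\epsilon_Sf_S/(1-\epsilon_\emptyset)$. For the given rule $\delta$, define
$$A_S=\int_{\hat S=S}\delta_S\phi_S,\qquad B_S=\int_{\hat S\ne S}\delta_S\phi_S .$$
Then $\sum_S(A_S+B_S)\ge1-\beta$. Since $\phi_S\le\phi_{\hat S}$, we also have
$$\sum_SB_S\le\int(1-\delta_{\hat S})\,\phi_{\hat S}\le\beta .$$

If $A_S+B_S\le\lambda A_S$, announce $S$ with probability $\delta_S$ on $\{\hat S=S\}$. When $A_S>0$, its conditional cost is at most $u(A_S+B_S)/A_S\le\lambda u$.

Otherwise $A_S<B_S/(\lambda-1)$, and we never announce $S$. The resulting isolation error is at most
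$$\beta+\sum_SB_S+\frac1{\lambda-1}\sum_SB_S\le\Big(2+\frac1{\lambda-1}\Big)\beta .$$
Within each region $\{\hat S=S\}$, replace the accepted observations by the same $\phi_S$-mass of observations with the smallest $c_S$. This gives a threshold test, preserves the error, and does not increase the cost.

For sharpness, let only two attacks have positive probability, and let $X=\pm H$ with equal probabilities. An observation consists of a type, independent of $X$, and the sign of $X$ sent through a binary symmetric channel. Choosing the crossover probability for each attack and type gives any posterior variance in $[0,H^2]$, while the observed sign remains uniform.

For small $\beta,\eta>0$ and large $H$, use the following pairs of $\phi$-mass and posterior variance.

| Type | Attack 1 | Attack 2 |
|---|---|---|
| I | $(\beta,\ H^2)$ | $((1-\eta)\beta,\ 0)$ |
| II | impossible | $\big(\frac{(1-\eta)\beta}{\lambda+\eta-1},\ \lambda+\eta\big)$ |
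| III | (remaining mass, $1$) | impossible |

Declaring attack 2 on types I and II, and attack 1 on type III, gives $J=1$ and $\mathsf P_{\rm md}=\beta$.

A two-stage rule selects attack 1 on type I. To keep $J\le\lambda$, it can accept at most $\lambda/H^2$ of that attack's type I mass, and it must withhold all of type II. Its isolation error is therefore at least
$$\beta-\frac\lambda{H^2}+(1-\eta)\beta\Big(1+\frac1{\lambda+\eta-1}\Big).$$
This tends to $(2+1/(\lambda-1))\beta$ as $H\to\infty$ and $\eta\to0$. ∎

## References

[1] S. Sihag and A. Tajer, "Secure estimation under causative attacks," arXiv:1812.10569, 2018.

[2] G. V. Moustakides, G. H. Jajamovich, A. Tajer, and X. Wang, "Joint detection and estimation: Optimum tests and applications," *IEEE Trans. Inf. Theory*, vol. 58, no. 7, 2012.

[3] G. H. Jajamovich, A. Tajer, and X. Wang, "Minimax-optimal hypothesis testing with estimation-dependent costs," *IEEE Trans. Signal Process.*, vol. 60, no. 12, 2012.

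[4] D. Reinhard and A. M. Zoubir, "(Sequential) joint detection and estimation: Classic results and new directions," arXiv:2608.26278, 2026.

[5] Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada, "On the computational complexity of the secure state-reconstruction problem," arXiv:2101.01827, 2021.

[6] J. N. Tsitsiklis and M. Athans, "On the complexity of decentralized decision making and detection problems," *IEEE Trans. Autom. Control*, vol. 30, no. 5, 1985.

[7] A. Adachi, S. Iwata, and T. Kasai, "Some combinatorial game problems require $\Omega(n^k)$ time," *J. ACM*, vol. 31, no. 2, 1984.

[8] C. Berkholz, "Lower bounds for existential pebble games and $k$-consistency tests," arXiv:1205.0679, 2012.

[9] OpenAI, "Unconditional time lower bounds for Weisfeiler–Leman equivalence," preprint, github.com/openai/math, 2026.

[10] J. Feigenbaum, D. Koller, and P. Shor, "A game-theoretic classification of interactive complexity classes," in *Proc. Structure in Complexity Theory*, 1995.

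[11] M. V. Marathe, H. B. Hunt III, and S. S. Ravi, "The complexity of approximating PSPACE-complete problems for hierarchical specifications," arXiv:math/9409225, 1994.

[12] L. M. Goldschlager, R. A. Shaw, and J. Staples, "The maximum flow problem is log space complete for P," *Theor. Comput. Sci.*, vol. 21, 1982.

[13] G. S. Lueker, N. Megiddo, and V. Ramachandran, "Linear programming with two variables per inequality in poly-log time," *SIAM J. Comput.*, vol. 19, no. 6, 1990.

[14] D. Heath, V. Kolesnikov, and R. Ostrovsky, "Tri-state circuits: A circuit model that captures RAM," in *Proc. CRYPTO*, 2023.

[15] D. Heath, "Parallel RAM from cyclic circuits," arXiv:2309.05133, 2023.

[16] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *J. ACM*, vol. 39, no. 4, 1992.

[17] A. Shamir, "IP = PSPACE," *J. ACM*, vol. 39, no. 4, 1992.

[18] A. Shen, "IP = PSPACE: Simplified proof," *J. ACM*, vol. 39, no. 4, 1992.

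[19] O. Reingold, G. N. Rothblum, and R. D. Rothblum, "Constant-round interactive proofs for delegating computation," in *Proc. STOC*, 2016.

[20] S. A. Cook and R. A. Reckhow, "Time bounded random access machines," *J. Comput. Syst. Sci.*, vol. 7, no. 4, 1973.

[21] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Program.*, vol. 46, 1990.

[22] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. STOC*, 1973.
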